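# Few Clean Examples Suffice for Two Noisy Classes but Not for Three: Optimal Flip Rate Estimation under Linear Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of flip rates from a large noisily labeled sample and a small, separate clean sample from each class, assuming only that the class distributions are linearly independent with a margin. We ask when the number of clean examples can be independent of the size $k$ of the feature space. We prove (1) that for every closed family of noise mechanisms this number is either bounded or of order $\sqrt k$, and that a condition on column spaces decides which; (2) that for unrestricted noise it is bounded for two classes but not for three or more; and (3) that a projected least-squares estimator attains the minimax rate, which we determine without logarithmic gaps for any fixed number of classes. The rate depends on the condition number of the centered transition matrix, and a small least singular value is not in itself harmful.

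## 1. Introduction

When labels are flipped at random, each noisy class is a mixture of the clean classes. Estimating the flip rates is therefore a problem of mixture proportion estimation (MPE). With noisy data alone, it requires assumptions such as irreducibility or anchor sets.

Yu et al. [16] observed that linear independence of the class distributions is enough if some clean examples of each class are also available. They fit each noisy class separately by matching kernel means, and report that few clean examples suffice in practice. Their uniform guarantee, however, bounds the discrepancy of the fitted mixture. It does not bound the error in the flip rates.

This leaves a question specific to their setting: *if noisy data are plentiful, when do a bounded number of clean examples determine the flip rates, however large the feature space is?* The noisy classes are mixtures of the same components, so they can help one another.

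We answer the question for every closed noise model. Binary flip rates can always be estimated from a bounded number of clean examples. For three classes on a feature space of size $k$, order $\sqrt k$ clean examples can be necessary. This holds even when the prior and the noisy distribution are known and every class keeps its own label as the most likely one.

We then find the finite-sample rate. Suppose there are $n$ noisy examples and $m\le n$ clean examples per class, the independence margin is $\sigma$, and the centered transition matrix has condition number at most $\kappa$. The minimax error has order

$$
\min\left\{1,\ \frac1{\sigma\sqrt m}+\frac{K}{\sigma^2\sqrt{m\,(m+n/\kappa^2)}}\right\},
\qquad K=\frac{k}{\sqrt{\min(n,k)}}. \tag{1}
$$

For two classes the centered matrix is a scalar, so $\kappa=1$ and enough noisy data remove the second term. For three or more classes $\kappa$ can be infinite, and the term persists.

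## 2. Related Work

### 2.1. Flip rate estimation

Methods that use only noisy data rely on irreducibility or related conditions [11]. The recent finite-sample bounds of de Juan et al. [5] contain a bias term that vanishes under an anchor condition. Gold loss correction [9] averages the noisy posterior over each clean class, which is exact for separable classes and generally biased otherwise. Zhu et al. [17] observe both labels on the audited examples, so that class-dependent flip rates can be counted directly. Here, as in [16], the classes may overlap and the samples are unpaired.

### 2.2. Class ratio estimation and distribution testing

Error bounds for a single mixture are known when a given kernel, score or classifier separates the components [10, 12, 15]. We account for the cost of finding such a function. The closest sample-size trade-offs are those for likelihood-free testing [8] and its mixed version [7]. They concern two components and one unknown distribution, so the interaction among several mixtures does not arise.

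Several of our tools are standard. The estimator adapts split-sample instrumental variables [2], recently studied for unpaired data in [14]. Using the responses as well as the regressors to learn the instruments is in the spirit of [1], and normalization by observed counts follows [4]. The lower bounds use paired perturbations [13] and masking by heavy symbols [3, 6]. To our knowledge, the criterion of Theorem 1, the separation between two and three classes, and the rate of Theorem 3 are new.

## 3. Joint MPE under Linear Independence

Let $P_1,\dots,P_c$, with $c\ge2$, be class distributions on $\{1,\dots,k\}$. The noisy label $\tilde Y$ takes $d$ values and is independent of $X$ given the clean label $Y$. Write

$$
J_{ij}=\Pr(Y=i,\tilde Y=j),\qquad \pi=J\mathbf 1,\qquad Q=\operatorname{diag}(\pi)^{-1}J .
$$

Thus $\pi$ is the prior, $Q$ is the transition matrix, and the noisy distribution is

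$$
M_j(x)=\Pr(X=x,\tilde Y=j)=\sum_iJ_{ij}P_i(x).
$$

We observe $n$ examples from $M$ and $m\le n$ examples from each $P_i$, all independent. The prior is unknown but satisfies $\pi_i\ge\omega$ for a fixed $\omega\in(0,1/c]$.

The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $c,d,\omega$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\operatorname{col}$ denotes column space.

### 3.1. Linear independence and confusability

We quantify the assumption of [16] without reference to a kernel.

**Assumption 1** (Margin $\sigma$). *For all $v\in\mathbb R^c$, $\ \|\sum_iv_iP_i\|_1\ge\sigma\|v\|$.*

Linear independence is equivalent to this assumption holding for some $\sigma\in(0,1]$.

**Definition 1** (Clean Sample Complexity). *Let $\mathcal J$ be a closed set of matrices $J$ as above, and let $\varphi$ be a continuous vector-valued function on $\mathcal J$. Define $m^*(k,\sigma,\varepsilon)$ as the least $m$ for which, for some $n$, an estimator satisfies $\|\hat\varphi-\varphi(J)\|\le\varepsilon$ with probability at least $0.9$, for every $J\in\mathcal J$ and all components with margin $\sigma$.*

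**Definition 2** (Confusability). *Two matrices $J,J'$ are confusable if $J^\top\mathbf 1=J'^\top\mathbf 1$ and*

$$
\operatorname{col}(J-J')\cap\operatorname{col}(J)=\operatorname{col}(J-J')\cap\operatorname{col}(J')=\{0\}.
$$

Taking orthogonal complements, the last condition is equivalent to

$$
W+\ker J^\top=W+\ker J'^\top=\mathbb R^c,\qquad W=\ker(J-J')^\top. \tag{2}
$$

**Proposition 1.**

*(i) A matrix of rank $c$ is confusable only with itself.*

*(ii) If $c=2$, confusable matrices have the same transition matrix.*

*(iii) Confusable symmetric matrices are equal.*

*(iv) For any priors $\pi,\pi'$ and probability vector $p$, the matrices $\pi p^\top$ and $\pi'p^\top$ are confusable.*

*(v) With the uniform prior, the following transition matrices give a confusable pair:*

$$
Q=\begin{bmatrix}.6&.4&0\\.3&.4&.3\\0&.4&.6\end{bmatrix},\qquad
Q'=\begin{bmatrix}.55&.4&.05\\.35&.4&.25\\0&.4&.6\end{bmatrix}.
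$$

*Proof.* (i) Here $\operatorname{col}(J)=\mathbb R^c$, so $\operatorname{col}(J-J')=\{0\}$.

(ii) By (i), distinct confusable matrices both have rank one. Every row of either transition matrix then equals the common noisy marginal.

(iii) By (2), $\operatorname{col}(J^\top)=J^\top W=J'^\top W=\operatorname{col}(J'^\top)$. Symmetry gives $\operatorname{col}(J-J')\subseteq\operatorname{col}(J)$, so $J=J'$.

(iv) The entries of $\pi-\pi'$ sum to zero, while those of $\pi$ and $\pi'$ sum to one.

(v) The column sums agree. The two column spaces are spanned by $\mathbf 1$ together with $(1,0,-1)$ and $(5,1,-6)$, respectively. Neither contains $(1,-1,0)$, which spans $\operatorname{col}(Q-Q')$. □

The following theorem shows that confusability is the only obstruction to using few clean examples.

**Theorem 1.** *Let $\mathcal J$ and $\varphi$ be as in Definition 1.*

*(i) If $\varphi(J)=\varphi(J')$ for every confusable pair in $\mathcal J$, then $\sup_km^*(k,\sigma,\varepsilon)<\infty$ for all $\sigma,\varepsilon>0$.*

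*(ii) Otherwise, for all sufficiently small fixed $\sigma,\varepsilon>0$, we have $m^*(k,\sigma,\varepsilon)=\Theta(\sqrt k)$ as $k\to\infty$.*

The proofs of all three theorems are in the supplementary material below.

### 3.2. Joint MPE model

Like [16], we match empirical embeddings by least squares. We do so in a subspace of dimension at most $c+d$, learned from all the clean and noisy classes together.

**Step 1.** Draw independent Poisson sample sizes, with mean $m/2$ for each clean class and $n/2$ for the noisy sample. Keep that many examples from each sample and pool them.

**Step 2.** Let $T_x$ be the number of pooled examples with feature $x$, and put $r_x=\lfloor T_x/2\rfloor$. For each $x$ with $r_x\ge1$, choose at random two disjoint groups of $r_x$ such examples. From the first group form

$$
\hat A_{xi}=\frac nm\cdot\frac{\#\{\text{clean examples of class }i\}}{\sqrt{nr_x}},\qquad
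\hat B_{xj}=\frac{\#\{\text{noisy examples with label }j\}}{\sqrt{nr_x}}.
$$

Form $\hat A',\hat B'$ in the same way from the second group.

**Step 3.** Let $\Pi$ be the orthogonal projection onto the span of the columns of $\hat A'$ and $\hat B'$. Put $g=\min_{\|v\|=1}\|\Pi\hat Av\|$. If $g\ge C_0/\sqrt m$, where $C_0=C_0(c,d,\omega)$ is fixed in the proof, output

$$
\hat J=\arg\min_{U\in\mathbb R^{c\times d}}\|\Pi(\hat B-\hat AU)\|_F^2. \tag{3}
$$

If this test fails, or Step 1 asks for more examples than are available, output the fallback $\hat J=\mathbf 1\hat p^\top/c$. Here $\hat p$ is the empirical distribution of all the noisy labels.

Finally, obtain $\hat Q$ by dividing each row of $\hat J$ by its sum, with any convention for a zero sum. The procedure does not need to know $k$, $\sigma$ or the conditioning of $Q$. Once examples are grouped by feature, it takes $O(n)$ arithmetic operations for fixed $c,d$.

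### 3.3. Theoretical analysis

Let $V=\{v\in\mathbb R^c:\mathbf 1^\top v=0\}$. Let $\alpha$ and $\beta$ be the maximum and minimum of $\|Q^\top v\|$ over unit vectors $v\in V$. These are the extreme singular values of the *centered* transition matrix, and $0\le\beta\le\alpha\le\sqrt c$. With $K$ as in (1), put

$$
N=m+n\beta^2,\qquad \Gamma=\frac1\sigma+\frac{K}{\sigma^2\sqrt N}.
$$

**Theorem 2.** *Under Assumption 1, with probability at least $0.9$,*

$$
\|\hat J-J\|\lesssim\frac\Gamma{\sqrt m},\qquad
\|\hat Q-Q\|\lesssim\Gamma\left(\frac1{\sqrt n}+\frac\alpha{\sqrt m}\right).
$$

Now take $d=c$, and consider all instances with margin $\sigma$, $\alpha\le a$ and $\alpha\le\kappa\beta$. The last condition is dropped when $\kappa=\infty$. For $c=2$ we always have $\alpha=\beta$, and we set $\kappa=1$. Let $\varepsilon^*$ be the infimum of the errors $\|\hat Q-Q\|$ that some estimator guarantees with probability $0.9$ throughout this class.

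**Theorem 3.** *Suppose $k\ge2c$, $\sigma\le1/(64c)$ and $n^{-1/2}\le a\le\sqrt c$. Let $\kappa\in[1,\infty]$ if $c\ge3$, and $\kappa=1$ if $c=2$. Then*

$$
\varepsilon^*\asymp\min\left\{a,\ \left(\frac1{\sqrt n}+\frac a{\sqrt m}\right)\left(\frac1\sigma+\frac K{\sigma^2\sqrt{m+na^2/\kappa^2}}\right)\right\}. \tag{4}
$$

*The lower bound holds even if the prior is known to be uniform.*

Taking $a=\sqrt c$, which imposes no restriction, gives (1).

**Remark 1.** When all off-diagonal flip rates are equal, $\alpha=\beta$. Theorem 2 then gives

$$
\|\hat Q-Q\|\lesssim\frac1{\sigma\sqrt m}+\frac K{\sigma^2\sqrt{mn}}
$$

at every noise level, including labels that are pure noise. The hard matrices are those that preserve some contrasts between classes much better than others.

**Remark 2.** The margin and the condition number enter (4) differently. The margin affects the leading term $1/(\sigma\sqrt m)$ in (1). The condition number affects only the term that grows with the feature space.

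## 4. Applications

### 4.1. Learning with label noise

Letting $n$ grow in (1) gives the following sample complexities.

**Corollary 1.** *Let $d=c$, $k\ge2c$ and $\sigma\le1/(64c)$, and let $\varepsilon$ be below a small constant. For estimating an unrestricted transition matrix,*

$$
m^*\asymp\frac1{\sigma^2\varepsilon^2}\quad(c=2),\qquad
m^*\asymp\frac1{\sigma^2\varepsilon^2}+\frac{\sqrt k}{\sigma^2\varepsilon}\quad(c\ge3).
$$

Structure can restore the bounded case without any invertibility assumption. Suppose confusions from $i$ to $j$ are as frequent as those from $j$ to $i$, so that $J$ is symmetric. Theorem 1 and Proposition 1(iii) show that boundedly many clean examples then suffice, for every $c$ and uniformly over all ranks.

The target also matters. By Proposition 1(iv), estimating the inverse flip rates $\Pr(Y=i\mid\tilde Y=j)$ under unrestricted binary noise requires at least order $\sqrt k$ clean examples when $\omega<1/2$. The forward flip rates do not.

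### 4.2. Semi-supervised learning

One unlabeled sample is the case $d=1$, in which all priors are confusable. Estimating its class proportions therefore takes $\Theta(\sqrt k)$ clean examples, however much unlabeled data there is. The same lower bound applies to the step in [16] that estimates proportions from a single noisy class, whatever kernel is used.

Now suppose the unlabeled data come from several pools whose proportion vectors span $\mathbb R^c$. Treating the pool as $\tilde Y$ gives $\beta>0$. By Theorem 2, $\|\hat J-J\|\lesssim1/(\sigma\sqrt m)$ once $n\ge\max\{k,\ k/(\sigma\beta)^2\}$. Fitting the pools jointly thus removes a cost that is unavoidable for each pool alone.

## 5. Conclusion

Linear independence makes flip rates identifiable, and confusability decides whether boundedly many clean examples can estimate them. A joint least-squares estimator attains the minimax rate, in which the value of noisy data is governed by the centered condition number. The results are theoretical and treat the number of classes as fixed. We have not determined the optimal dependence on $c$.

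## Supplementary Material

Throughout, $P=\sum_i\pi_iP_i$, and symbols with $P(x)=0$ are omitted. We put $\nu=\min(1,n/k)$, so that $K^2=k/\nu$.

### A. Proof of Theorem 1

**Part (i).** Define $H_{il}=\sum_xP_i(x)P_l(x)/P(x)$. This matrix is symmetric, has entries in $[0,1/\omega]$, and satisfies $HJ\mathbf 1=\mathbf 1$. By the Cauchy–Schwarz inequality,

$$
v^\top Hv\ge\Big\|\sum_iv_iP_i\Big\|_1^2\ge\sigma^2\|v\|^2 .
$$

Let $\Omega$ be the set of all pairs $(J,H)$ with $J\in\mathcal J$ and these four properties. It is compact and does not depend on $k$. Define

$$
\Psi(J,H)=(HJ,\ J^\top HJ).
$$

Suppose $\Psi(J,H)=\Psi(J',H')$. Multiplying the second components by $\mathbf 1$ gives $J^\top\mathbf 1=J'^\top\mathbf 1$. Moreover,

$$
(J-J')^\top HJ=J^\top HJ-J'^\top H'J'=0 .
$$

Hence $\operatorname{col}(J-J')$ and $\operatorname{col}(J)$ are orthogonal for the inner product defined by $H$, and meet only in zero. The same argument applies to $J'$ and $H'$. So the pair is confusable, and $\varphi(J)=\varphi(J')$.

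By compactness there is a $\delta>0$, independent of $k$, such that points of $\Omega$ whose images under $\Psi$ are within $2\delta$ have values of $\varphi$ within $\varepsilon$. It suffices to estimate $\Psi$ within $\delta$ and output $\varphi$ at a best-fitting point of $\Omega$.

Let $\eta(x)=M(x)/P(x)\in\mathbb R^d$ be the noisy posterior. Row $i$ of $HJ$ is $\mathbb E_{P_i}\eta(X)^\top$, the statistic used in [9]. Also, $J^\top HJ=\sum_xM(x)\eta(x)^\top$.

Let $\hat M,\hat P,\hat\eta$ be the empirical versions from the noisy sample, with $\hat\eta(x)$ an arbitrary probability vector at unseen symbols. Since $P(\hat\eta-\eta)=(P-\hat P)\hat\eta+\hat M-M$,

$$
\mathbb E\sum_xP(x)\|\hat\eta(x)-\eta(x)\|_1\le2\,\mathbb E\|\hat M-M\|_1\le2\sqrt{kd/n}.
$$

Estimate $HJ$ by averaging $\hat\eta$ over each clean sample, and estimate $J^\top HJ$ by $\sum_x\hat M(x)\hat\eta(x)^\top$. As $P_i\le P/\omega$, the expected error is $\lesssim m^{-1/2}+\sqrt{k/n}$. By Markov's inequality, it suffices to take $m$ a large multiple of $\delta^{-2}$ and $n=km$.

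**Part (ii), upper bound.** For $n\ge\max(m,k)$, Theorem 2, proved independently in Section B, gives

$$
\|\hat J-J\|\lesssim\frac1{\sigma\sqrt m}+\frac{\sqrt k}{\sigma^2m}.
$$

Take a nearest point of $\mathcal J$ and use the uniform continuity of $\varphi$. Then $m=O(\sqrt k)$ suffices.

**Part (ii), lower bound.** Let $J,J'$ be confusable, with $\|\varphi(J)-\varphi(J')\|>2\varepsilon$. By (2), the standard basis vectors can be written as

$$
e_l=w_l+z_l=w_l'+z_l',\qquad w_l,w_l'\in W,\quad J^\top z_l=0,\quad J'^\top z_l'=0 .
$$

Form two lists of $3c$ vectors,

$$
s(w_1,\dots,w_c,w_1',\dots,w_c',z_1,\dots,z_c),\qquad s(w_1,\dots,w_c,w_1',\dots,w_c',z_1',\dots,z_c'),
$$

where $s>0$ is small enough that all entries lie in $[-1,1]$.

Let $q$ be the largest multiple of $3c$ not exceeding $k/2$. Use $q$ blocks of two symbols $(x,+),(x,-)$, divided equally into $3c$ types. Under $J$, let $\theta_x$ be the vector of the first list indexed by the type of $x$. Under $J'$, use the second list. Set

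$$
P_i(x,\pm)=\frac{1\pm\xi_x\theta_{x,i}}{2q}.
$$

Here $\xi_x=1$ for the first $2c$ types, and the remaining $\xi_x$ are independent uniform signs.

For every choice of signs, under $J$,

$$
\Big\|\sum_iv_iP_i\Big\|_1\ge\frac s{3c}\sum_l\big(|v^\top w_l|+|v^\top z_l|\big)\ge\frac s{3c}\|v\|.
$$

The same holds under $J'$, so Assumption 1 is satisfied for $\sigma\le s/(3c)$.

The noisy distribution is $M(x,\pm)=(J^\top\mathbf 1\pm\xi_xJ^\top\theta_x)/(2q)$. It does not depend on the random signs, and it is the same under both hypotheses.

The blocks of the $cm$ clean examples are independent and uniform under both hypotheses. Condition on these blocks, suppose they are distinct, and average over $\xi$. The observed signs are then independent. Under both hypotheses they have the same bias in the first $2c$ types and no bias in the others.

The total variation distance between the two data distributions is therefore at most the collision probability, which is at most $(cm)^2/(2q)$. A successful estimator requires this distance to be at least $0.8$. Hence $m\ge\sqrt q/c$. □

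### B. Proof of Theorem 2

Extend each sample to an infinite i.i.d. sequence, so that Steps 1–3 are always defined. The resulting statistics agree with the actual ones whenever enough examples are available.

Put $\mu=P+(m/n)\sum_iP_i$, so that $\sum_x\mu(x)\le1+c$ and $P_i\le\mu/\omega$. The totals $T_x$ are independent Poisson variables with means $n\mu(x)/2$. Given all the totals $T$, the randomly ordered examples at $x$ have independent types. The type is "clean, class $i$" with probability $(m/n)P_i(x)/\mu(x)$ and "noisy, label $j$" with probability $M_j(x)/\mu(x)$.

Let $f_x=(P_i(x)/\mu(x))_{i\le c}$, and let $A$ have rows $\sqrt{r_x/n}\,f_x^\top$. Then

$$
\hat A=A+E,\qquad \hat B=AJ+F,\qquad \hat A'=A+E',\qquad \hat B'=AJ+F'.
$$

Given $T$, the pairs $(E,F)$ and $(E',F')$ are independent and have independent centered rows. The entries of $E,E'$ have variance at most $1/(\omega m)$, and those of $F,F'$ at most $1/n$. Thus, for any orthogonal projection $O$ conditionally independent of $(E,F)$,

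$$
\mathbb E[\|OE\|_F^2\mid T,O]\lesssim\frac{\operatorname{rank}O}m,\qquad
\mathbb E[\|OF\|_F^2\mid T,O]\lesssim\frac{\operatorname{rank}O}n. \tag{5}
$$

The same holds for the primed pair.

**Lemma 1.** *If $m\ge C_1\Gamma^2$ for a sufficiently large constant $C_1$, then with probability at least $0.97$ we have $\|\Pi Av\|\gtrsim1/\Gamma$ for all unit $v$. The implied constant does not depend on $C_1$.*

*Proof.* Put $\gamma=\sigma\sqrt\nu$. Then $1/\gamma\lesssim\Gamma$. This is clear if $\nu=1$. Otherwise $N\lesssim n$ gives $\Gamma\gtrsim1/(\sigma^2\nu)\ge1/\gamma$.

*The matrix $A$ retains the margin.* Let $r$ be half of a Poisson variable of mean $\lambda$, rounded down. Then

$$
\mathbb Er=\frac\lambda2-\frac{1-e^{-2\lambda}}4\asymp\frac{\lambda^2}{1+\lambda},\qquad \operatorname{Var}r\lesssim\mathbb Er .
$$

For the variance, use $\mathbb Er^2\le\lambda^2$ when $\lambda\le1$, and $\operatorname{Var}r\le\lambda/2+1/8$ otherwise.

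Let $G=\mathbb EA^\top A$. For unit $v$, the Cauchy–Schwarz inequality gives

$$
v^\top Gv\gtrsim\sum_x\frac{(\sum_iv_iP_i(x))^2}{\mu(x)+1/n}\ge\frac{\sigma^2}{1+c+k/n}\gtrsim\gamma^2 .
$$

Put $h_x=G^{-1/2}f_x/\sqrt n$. Then $\|h_x\|^2\lesssim1/(n\gamma^2)$ and $\sum_x\mathbb Er_x\|h_x\|^2=c$. Hence

$$
\mathbb E\|G^{-1/2}A^\top AG^{-1/2}-I\|_F^2=\sum_x\operatorname{Var}(r_x)\|h_x\|^4\lesssim\frac1{n\gamma^2}\lesssim\frac1{C_1}.
$$

So with probability at least $0.99$, we have $\|Av\|\gtrsim\gamma$ for all unit $v$. The number $L$ of rows of $A$ is at most $\min(k,\sum_xT_x)$, so $L\lesssim\nu k$ with probability at least $0.99$.

*The matrix $J$ has a right inverse of norm $\lesssim1/\beta$ when $\beta>0$.* Given $v$, write $y=\operatorname{diag}(\pi)v=y_0+t\mathbf 1$ with $y_0\in V$. Since $Q\mathbf 1=\mathbf 1$, we have $c|t|=|\mathbf 1^\top Q^\top y|\lesssim\|Q^\top y\|$. It follows that $\beta\|y_0\|\le\|Q^\top y_0\|\lesssim\|Q^\top y\|$. As $Q^\top y=J^\top v$ and $\beta\le\sqrt c$, we obtain $\beta\|v\|\lesssim\|J^\top v\|$. This proves the claim.

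*The projection retains enough of $A$.* Let $O$ project onto $\operatorname{col}(A)$. By (5) and Markov's inequality, with probability at least $0.99$,

$$
\|E'\|\lesssim\sqrt{L/m},\quad\|F'\|\lesssim\sqrt{L/n},\quad\|OE'\|\lesssim m^{-1/2},\quad\|OF'\|\lesssim n^{-1/2}.
$$

Work on the intersection of the three events, and fix a unit $v$. The range of $\Pi$ contains $\hat A'v=Av+E'v$. If $\beta>0$, it also contains $\hat B'u=Av+F'u$, where $Ju=v$ and $\|u\|\lesssim1/\beta$.

Choose the first vector if $m\ge n\beta^2$ and the second otherwise. It has the form $Av+e$, with

$$
\|e\|\lesssim\sqrt{L/N},\qquad\|Oe\|\lesssim N^{-1/2}.
$$

For large $C_1$ we have $\|Oe\|\le\|Av\|/2$. Therefore

$$
\|\Pi Av\|\ge\frac{\langle Av,Av+e\rangle}{\|Av+e\|}\ge\frac{\|Av\|^2}{2(\|Av\|+\|e\|)}\gtrsim\left(\frac1\gamma+\frac{\sqrt{\nu k}}{\gamma^2\sqrt N}\right)^{-1}\gtrsim\frac1\Gamma .
$$

The last step uses $\sqrt{\nu k}/\gamma^2=K/\sigma^2$. □

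We now prove the theorem. The projection $\Pi$ has rank at most $c+d$ and is independent of $(E,F)$ given $T$. By (5) and Markov's inequality, there is a constant $C_2$ such that, with probability at least $0.99$,

$$
\|\Pi E\|\le\frac{C_2}{\sqrt m},\qquad\|\Pi F\|\le\frac{C_2}{\sqrt n},\qquad\|\hat p-J^\top\mathbf 1\|\le\frac{C_2}{\sqrt n}.
$$

Work on this event. Set $C_0=2C_2(1+\sqrt d)/\omega$, and choose $C_1$ large afterwards.

If (3) is used, then $\hat J-J=(\Pi\hat A)^+\Pi(F-EJ)$, where $+$ denotes the pseudoinverse. For every $u\in\mathbb R^d$,

$$
\|(\hat J-J)u\|\le\frac{C_2}g\left(\frac{\|u\|}{\sqrt n}+\frac{\|Ju\|}{\sqrt m}\right).
$$

Taking $u=\mathbf 1$ shows that every row sum $\hat\pi_i$ of $\hat J$ is at least $\omega/2$.

Next take $u=e_j-Q_{ij}\mathbf 1$. Then $(Ju)_l=\pi_l(Q_{lj}-Q_{ij})$, so $\|Ju\|\lesssim\alpha$. Also $((\hat J-J)u)_i=\hat\pi_i(\hat Q_{ij}-Q_{ij})$. Consequently,

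$$
\|\hat J-J\|\lesssim\frac1{g\sqrt m},\qquad\|\hat Q-Q\|\lesssim\frac1g\left(\frac1{\sqrt n}+\frac\alpha{\sqrt m}\right). \tag{6}
$$

If the fallback is used, then, because the noisy marginal is a convex combination of the rows of $Q$,

$$
\|\hat J-J\|\lesssim1,\qquad\|\hat Q-Q\|\lesssim n^{-1/2}+\alpha. \tag{7}
$$

Suppose $m\ge C_1\Gamma^2$. By Chebyshev's inequality, Step 1 runs out of examples with probability at most $2(c+1)/m\le0.01$. On the event of Lemma 1, the bound $g\ge\min_{\|v\|=1}\|\Pi Av\|-C_2/\sqrt m$ gives both $g\gtrsim1/\Gamma$ and $g\ge C_0/\sqrt m$. So (6) proves the theorem.

Suppose instead $m<C_1\Gamma^2$. If (3) is used, then $1/g\le\sqrt m/C_0\lesssim\Gamma$, and (6) again suffices. Otherwise (7) suffices, since $\Gamma\gtrsim\sqrt m\ge1$. The total failure probability is at most $0.05$. □

### C. Proof of Theorem 3

**Upper bound.** Apply Theorem 2 with $\beta\ge\alpha/\kappa$. The function

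$$
\frac{1/n+\alpha^2/m}{m+n\alpha^2/\kappa^2}
$$

is nondecreasing in $\alpha$, so we may replace $\alpha$ by $a$. This gives the second term of the minimum in (4). The fallback alone gives the first, by (7) and $a\ge n^{-1/2}$.

**Lower bound.** Fix the uniform prior. A *design* consists of a linear map $S:V\to V$ with $\|S\|\le1/c$, and vectors $\theta_1,\dots,\theta_{c-1}\in V$ of norm at most $1/2$, such that

$$
\sum_l|v^\top\theta_l|\ge8c\sigma\|v\|\qquad\text{for all }v\in V. \tag{8}
$$

Extend $S$ by $S\mathbf 1=0$. Then $Q_S=\mathbf 1\mathbf 1^\top/c+S^\top$ is doubly stochastic, and its $\alpha,\beta$ are the extreme singular values of $S$ on $V$. Put

$$
y_l=(\sqrt m\,\theta_l,\ \sqrt n\,S\theta_l)\in\mathbb R^{2c}.
$$

**Lemma 2.** *There is a constant $\zeta=\zeta(c)>0$ with the following property. Suppose two designs satisfy, for each $l$, either $y_l=y_l'$ or*

$$
\|y_l-y_l'\|\le\rho,\qquad\max(\|y_l\|,\|y_l'\|)\le R,
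$$

*where $\rho\le\zeta(1+K/R)$. Then no estimator has error below $\|S-S'\|/2$ with probability $0.9$ on all instances with margin $\sigma$ and transition matrix $Q_S$ or $Q_{S'}$.*

*Proof.* Use $q=(c-1)\lfloor k/(2c-2)\rfloor\in[k/4,k/2]$ blocks of two symbols, divided equally into $c-1$ types.

Independently, make each block *heavy* with probability $h=\nu/(200c)$ and *light* otherwise. A heavy block has weight $w_x=1/\nu$ and $\xi_x=0$. A light block has $w_x=1$ and an independent uniform sign $\xi_x$. Let $Z=\sum_xw_x\ge q$. For a block of type $l$, set

$$
P_i(x,\pm)=\frac{w_x(1\pm\xi_x\theta_{l,i})}{2Z},\qquad\text{so that}\qquad
M_j(x,\pm)=\frac{w_x(1\pm\xi_x(S\theta_l)_j)}{2cZ}.
$$

Do the same for the primed design.

*Margin.* By Markov's inequality, the heavy blocks have total weight at most $q/(2c)$ with probability at least $0.99$. In that case $Z\le2q$, and each type has at least $q/(2c)$ light blocks. For $v=v_0+t\mathbf 1$ with $v_0\in V$, condition (8) gives

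$$
\Big\|\sum_iv_iP_i\Big\|_1\ge\max\Big\{c|t|,\ \frac1{4c}\sum_l|v_0^\top\theta_l|\Big\}\ge\sigma\|v\|.
$$

*Poisson sampling.* Put $C_3=400(c+1)$. Give each clean sample a Poisson size of mean $C_3mZ/q$, and the noisy sample a Poisson size of mean $C_3cnZ/q$. By Chebyshev's inequality, these supply the required $m$ and $n$ examples with probability at least $0.99$.

An estimator contradicting the lemma would thus identify the design with probability at least $0.88$ under each hypothesis. The counts are sufficient statistics, so their two laws would be at total variation distance at least $0.76$.

The counts in different blocks are independent, also after averaging over weights and signs. Consider a block of type $l$. Put $u=(\theta_l,S\theta_l)$, and let $\lambda_j=C_3m/q$ for $j\le c$ and $\lambda_j=C_3n/q$ for $c<j\le2c$. Let $\Phi_u$ be the product Poisson law with means $\lambda_j(1\pm u_j)/2$, and let $\Phi_*$ be the one with both means equal to $\lambda_j/(2\nu)$. The block has law

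$$
\mathcal L=(1-h)\bar\Phi_u+h\Phi_*,\qquad\bar\Phi_u=\tfrac12(\Phi_u+\Phi_{-u}).
$$

We use $\operatorname{Hel}^2(\mathcal L,\mathcal L')=\sum(\sqrt{\mathcal L}-\sqrt{\mathcal L'})^2$. This quantity is jointly convex, is subadditive over products, and bounds the squared total variation distance. Blocks with $y_l=y_l'$ contribute zero.

*First bound.* Two Poisson laws with means $b,b'$ have $\operatorname{Hel}^2\le(\sqrt b-\sqrt{b'})^2$. Since $|u_j|,|u_j'|\le1/2$, convexity gives

$$
\operatorname{Hel}^2(\mathcal L,\mathcal L')\lesssim\sum_j\lambda_j(u_j-u_j')^2\lesssim\rho^2/q. \tag{9}
$$

*Second bound, for $R\le K$.* Poisson mass functions $p_b$ satisfy

$$
\sum p_bp_{b'}/p_{b_0}=\exp\{(b-b_0)(b'-b_0)/b_0\}.
$$

Put $z=\sqrt{C_3\nu/q}\,y_l$, and define $z'$ likewise. Then

$$
\sum\frac{\Phi_u\Phi_{u'}}{\Phi_*}=De^{\langle z,z'\rangle},\qquad
D=\exp\Big\{\sum_j\frac{\lambda_j(1-\nu)^2}\nu\Big\}.
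$$

We have $D\lesssim1$, because either $\nu=1$ or $\lambda_j/\nu\le4C_3$. Also $\|z\|^2,\|z'\|^2\le C_3\nu K^2/q\le4C_3$. Therefore

$$
\begin{aligned}
\sum\frac{(\bar\Phi_u-\bar\Phi_{u'})^2}{\Phi_*}
&=D\big(\cosh\|z\|^2-2\cosh\langle z,z'\rangle+\cosh\|z'\|^2\big)\\
&=D\sum_{j=2,4,\dots}\frac{\|z^{\otimes j}-z'^{\otimes j}\|^2}{j!}
\ \lesssim\ \frac{\nu^2R^2\rho^2}{q^2}.
\end{aligned}
$$

The last step uses $\|z^{\otimes j}-z'^{\otimes j}\|\le j\max(\|z\|,\|z'\|)^{j-1}\|z-z'\|$. Since $\mathcal L\ge h\Phi_*$,

$$
\operatorname{Hel}^2(\mathcal L,\mathcal L')\le\sum\frac{(\mathcal L-\mathcal L')^2}{\mathcal L}\lesssim\frac{\nu R^2\rho^2}{q^2}\lesssim\frac{R^2\rho^2}{qK^2}. \tag{10}
$$

Summing (9) or (10) over the blocks, the total variation distance is $\lesssim\rho\min(1,R/K)\le2\zeta$. For small $\zeta$ it is below $0.76$, a contradiction. □

It remains to choose the designs. Let $v_1,\dots,v_{c-1}$ be an orthonormal basis of $V$, and put

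$$
s=16c\sigma\le\tfrac14,\qquad t=\frac a{2c^2},\qquad\theta_l=sv_l,\qquad\theta_l'=U\theta_l .
$$

In each case below, $\|U-I\|\le\delta\le1/3$ and $\|S\|,\|S'\|\le4t/3\le\min(a,1/c)$. So both are valid designs with $\alpha\le a$. We take $\delta$ to be the largest value in $(0,1/3]$ allowed by Lemma 2.

**Case 1: $nt^2\le m$.** Take $S=tI$, $S'=(1-\delta)tI$ and $U=I$. Both condition numbers are one. Lemma 2 applies with $\rho=\sqrt n\,ts\delta$ and $R=2s\sqrt m$, giving

$$
\varepsilon^*\gtrsim t\delta\gtrsim\min\left\{a,\ \frac1{\sqrt n}\Big(\frac1\sigma+\frac K{\sigma^2\sqrt m}\Big)\right\}.
$$

Since $na^2\lesssim m$, this is (4) for every $\kappa$.

**Case 2: $nt^2>m$ and $\kappa\le2$.** Take $S=tI$, $U=(1+\delta)I$ and $S'=SU^{-1}$. Again both condition numbers are one. Now $\rho=\sqrt m\,s\delta$ and $R=2st\sqrt n$, so

$$
\varepsilon^*\gtrsim t\delta\gtrsim\min\left\{a,\ \frac a{\sqrt m}\Big(\frac1\sigma+\frac K{\sigma^2a\sqrt n}\Big)\right\}.
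$$

This is (4) in the present range. Cases 1 and 2 cover $c=2$.

**Case 3: $nt^2>m$, $\kappa>2$ and $c\ge3$.** Put $b=2t/\kappa$, with $b=0$ if $\kappa=\infty$. Let $Sv_1=tv_1$ and $Sv_l=bv_l$ for $l\ge2$. Take

$$
U=I+\delta v_1v_2^\top,\qquad S'=SU^{-1}=S-t\delta\,v_1v_2^\top .
$$

For finite $\kappa$, the two condition numbers are at most $(\kappa/2)(4/3)^2\le\kappa$.

We have $S'\theta_l'=S\theta_l$ for every $l$, and $\theta_l'=\theta_l$ unless $l=2$. So the designs differ only in blocks where the noisy signal has size $sb$, although the transition matrices differ by $t\delta$. Lemma 2 applies with $\rho=\sqrt m\,s\delta$ and $R=2s\sqrt{m+nb^2}$, giving

$$
\varepsilon^*\gtrsim t\delta\gtrsim\min\left\{a,\ \frac a{\sqrt m}\Big(\frac1\sigma+\frac K{\sigma^2\sqrt{m+na^2/\kappa^2}}\Big)\right\}.
$$

Since $n^{-1/2}\le a/\sqrt m$ in this case, this is (4). □
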